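# How Many Consensus Steps Does the Consensus-Based Distributed Augmented Lagrangian Method Need for Exact Convergence?

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how far the guarantee of the consensus-based Accelerated Distributed Augmented Lagrangian method (C-ADAL) can be improved on time-varying directed networks. The known guarantee has a steady error that shrinks as the number $\alpha$ of consensus steps per iteration grows. We consider convex problems whose local costs are separable in fixed linear forms and whose local constraints are bounds on these forms. The forms and the coupling matrices define a Hoffman-type constant $\sigma\in(0,1]$. Suppose that $N$ agents use doubly stochastic weights with contraction factor $\beta$, and a stepsize $\tau\le1/2$ in the usual range. If $\beta^\alpha\le\min\{1/2,\sigma/(200\tau N)\}$, the steady error is zero for all such costs, and averages over the latest half of the iterates converge at rate $O(1/k)$. Conversely, for every choice of forms and coupling matrices, $\beta^\alpha\ge2000\sigma/(\tau N)$ permits time-varying weights under which the constraint violation does not tend to zero. Thus, for $\tau N\ge1/100$, the critical value of $\beta^\alpha$ is $\sigma/(\tau N)$ up to absolute constants.**

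## I. INTRODUCTION

Many resource allocation, control, and estimation tasks require a network of agents to solve

$$\min\ F(x)\triangleq\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b,\quad x_i\in\mathcal X_i\ \ \forall i, \tag{1}$$

where $x_i\in\mathbb R^{n_i}$ and $A_i\in\mathbb R^{m\times n_i}$. The ADAL method [2], [3] solves (1) when agents that share a constraint can communicate directly. Zhang and Zavlanos [1] removed this requirement by running $\alpha$ consensus steps per iteration. For their method, C-ADAL, they bound the error of the running average by $O(1/k)+O(\epsilon)$ when $\alpha$ is of order $\log(1/\epsilon)/\log(1/\beta)$. They treat a fixed directed network and remark that the analysis extends to time-varying ones. Their bound does not give exact convergence for any finite $\alpha$.

Later methods converge exactly under other conditions. Tracking-ADMM [4] uses one consensus step with a fixed symmetric positive semidefinite weight matrix; see [5], [6] for extensions and rates. The implicit tracking method [7] assumes strong convexity on directed graphs. The method in [8] handles time-varying networks with a growing number of communication rounds, and another primal-dual method for such networks is given in [9]. None of these works determines how many consensus steps C-ADAL needs.

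The consensus error of C-ADAL acts as a relative error in a proximal step. General theory for such errors uses summable tolerances [10] or adds a correction step [11]. C-ADAL with fixed $\alpha$ does neither.

In this paper, we show that a fixed $\alpha$ nevertheless gives exact convergence on time-varying directed networks, for a class that includes bounded linear programs and the estimation problem in [1]. The required $\alpha$ depends on the problem only through $N$ and a condition number $1/\sigma$ of its matrices. It does not depend on the accuracy, the scalar cost functions, the bounds, $b$, or the initial point. We prove a matching lower bound for every choice of the matrices. The lower bound concerns C-ADAL under time-varying weights, and makes no claim about fixed weights or other algorithms.

The constant $\sigma$ is a variant of the condition numbers of Hoffman [12] and Stewart [13]. Related measures govern the first-order method for linear programs in [14]. Our sensitivity lemma adapts the conformal exchange argument for separable convex programs [15], [16]. Summing monotonicity inequalities over time lags is an idea from Zames–Falb multiplier theory [17], [18].

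Section II gives the assumptions and the algorithm. Section III proves exact convergence. Section IV gives the lower bounds and examples, and Section V concludes.

## II. PROBLEM FORMULATION

Let $N\ge2$, $A=[A_1\ \cdots\ A_N]\neq0$, $\mathbf A=\operatorname{diag}(A_1,\dots,A_N)$, and $\mathcal X=\prod_i\mathcal X_i$. Define $S:\mathbb R^{Nm}\to\mathbb R^m$ by $Su=\sum_iu_i$, so that $A=S\mathbf A$. Let $J=\mathbf 1\mathbf 1^T/N$. Matrices of size $N\times N$ act blockwise on $\mathbb R^{Nm}$, where $J=S^TS/N$.

**Assumption II.1.** Problem (1) is feasible. There are matrices $C_i$ of full column rank, convex functions $h_{ij}:\mathbb R\to\mathbb R$, and finite vectors $\underline z_i\le\overline z_i$ such that

$$f_i(x_i)=\sum_jh_{ij}([C_ix_i]_j),\qquad\mathcal X_i=\{x_i:\underline z_i\le C_ix_i\le\overline z_i\}.$$

We call $(A_i,C_i)_{i=1}^N$ the *structure*, and any problem satisfying Assumption II.1 with these matrices an *instance* of it.

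**Assumption II.2.** Each $W(k)$ is doubly stochastic and $\|W(k)-J\|\le\beta$, where $0<\beta<1$.

**Assumption II.3.** The stepsize satisfies $0<\tau\le1/\max\{q,2\}$, where $q$ is the largest number of agents involved in one row of $A$.

For $q\ge2$, this includes the range $\tau<1/q$ of [1]–[3]. By the Cauchy–Schwarz inequality,

$$\tau\|Su\|^2\le\|u\|^2\quad\text{for all }u\in\operatorname{range}\mathbf A. \tag{2}$$

A *flat* of agent $i$ is the null space of a subset of the rows of $C_i$. Both $\mathbb R^{n_i}$ and $\{0\}$ are flats.

**Definition II.4.** For flats $\mathcal F_1,\dots,\mathcal F_N$, let $V=A_1\mathcal F_1\times\dots\times A_N\mathcal F_N$. The constant $\sigma$ is the smallest nonzero singular value of the restriction $S|_V$, over all choices of flats.

There are finitely many flats, so $\sigma>0$. Taking all flats but one to be $\{0\}$ shows that $\sigma\le1$. For scalar variables, $\sigma$ is the smallest nonzero singular value of any column submatrix of $A$, after normalizing the nonzero columns.

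**Algorithm 1: C-ADAL [1].** Choose $\rho>0$, $x_i^0\in\mathcal X_i$ and $\lambda_i^0$, and set $y_i^0=A_ix_i^0$. For $k=0,1,\dots$:

1. $\tilde\lambda^k=W(k)^\alpha\lambda^k$ and $\tilde y^k=W(k)^\alpha y^k$.
2. $\hat x_i^k\in\arg\min_{x_i\in\mathcal X_i}f_i(x_i)+\langle\tilde\lambda_i^k,A_ix_i\rangle+\frac\rho2\|A_i(x_i-x_i^k)+N\tilde y_i^k-b\|^2$.
3. $x_i^{k+1}=x_i^k+\tau(\hat x_i^k-x_i^k)$.
4. $y_i^{k+1}=\tilde y_i^k+A_i(x_i^{k+1}-x_i^k)$ and $\lambda_i^{k+1}=\tilde\lambda_i^k+\tau\rho(Ny_i^{k+1}-b)$.

Dividing the costs and multipliers by $\rho$ preserves the structure, so we take $\rho=1$ in all proofs. We write $\theta=\beta^\alpha$, denote the optimal value by $F^\star$, and set

$$\operatorname{err}(x)=|F(x)-F^\star|+\|Ax-b\|,\qquad\tilde x^K=\frac1K\sum_{k=0}^{K-1}\hat x^k.$$

## III. CONVERGENCE ANALYSIS

In this section, Assumptions II.1–II.3 hold. We show that the primal steps are at most of order $1/\sigma$ times the consensus errors, while the consensus errors are at most of order $\tau N\theta$ times the primal steps. Both bounds hold in the sum-of-squares sense, up to boundary terms. The symbol $\Gamma$ denotes positive constants that may depend on the instance and the run, but not on iteration indices.

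### A. Evolution of the iterates

Let $\lambda_a^k=\frac1N\sum_i\lambda_i^k$ and $E_k=W(k)^\alpha-J=(W(k)-J)^\alpha$, so that $\|E_k\|\le\theta$. Define

$$\begin{gathered}
u^k=\mathbf Ax^k,\quad\hat u^k=\mathbf A\hat x^k,\quad d^k=\hat u^k-u^k,\\
r^k=A\hat x^k-b,\quad R^k=Ax^k-b=r^k-Sd^k,\quad\mu^k=\lambda_a^k+R^k,\\
y_\perp^k=(I-J)y^k,\quad\lambda_\perp^k=(I-J)\lambda^k,\quad e^k=E_k(\lambda_\perp^k+Ny_\perp^k),\quad c^k=-d^k-e^k.
\end{gathered}$$

Let $\nu_k^2=\|d^k\|^2+\|r^k\|^2+\|y_\perp^k\|^2+\|\lambda_\perp^k\|^2$.

**Lemma III.1.** The sequence $\nu_k$ is bounded, and

$$\hat x^k\in\arg\min_{x\in\mathcal X}\ F(x)-\langle c^k,\mathbf Ax\rangle+\langle\mu^k,Ax-b\rangle, \tag{3}$$

$$\hat u^{k+1}-\hat u^k=\tau d^k+d^{k+1}-d^k,\qquad\mu^{k+1}-\mu^k=\tau r^k+\tau(R^{k+1}-R^k), \tag{4}$$

$$y_\perp^{k+1}=E_ky_\perp^k+\tau(I-J)d^k,\qquad\lambda_\perp^{k+1}=E_k\lambda_\perp^k+\tau Ny_\perp^{k+1}. \tag{5}$$

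*Proof.* As in [1], double stochasticity gives $Sy^k=Ax^k$ and $\lambda_a^{k+1}=\lambda_a^k+\tau R^{k+1}$. Hence $\tilde\lambda_i^k+N\tilde y_i^k-b=\mu^k+e_i^k$. The point $\hat x_i^k$ remains a minimizer when the quadratic term in step 2 is linearized at it, which gives (3). Equation (4) follows from $u^{k+1}=u^k+\tau d^k$ and $R^{k+1}=R^k+\tau Sd^k$. Applying $I-J$ to step 4 gives (5). Finally, $d^k$ and $r^k$ are bounded because $x^k,\hat x^k\in\mathcal X$, and (5) with $\theta<1$ bounds the other two terms. □

### B. Sensitivity of the optimal value

The set $Z=A\mathcal X-b$ is a polytope containing $0$. For $c\in\mathbb R^{Nm}$ and $r\in Z$, let

$$\Phi(c,r)=\min\{F(x)-\langle c,\mathbf Ax\rangle:\ x\in\mathcal X,\ Ax-b=r\}.$$

The next lemma is the only place in this section where separability is used.

**Lemma III.2.** For all $c,c'$ and all $r\in Z$,

$$\Phi(c',0)-\Phi(c,0)\le\Phi(c',r)-\Phi(c,r)+\|c'-c\|\,\|r\|/\sigma. \tag{6}$$

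*Proof.* Assume $r\ne0$. Let $x$ attain $\Phi(c,0)$ and $x'$ attain $\Phi(c',r)$. Put $v=x'-x$, so that $Av=r$, and let $C=\operatorname{diag}(C_i)$. Let $\mathcal B$ be the compact set of all $w$ for which each $[Cw]_j$ lies between $0$ and $[Cv]_j$. By convexity of the scalar costs, every $w\in\mathcal B$ satisfies

$$x+w\in\mathcal X,\qquad x'-w\in\mathcal X,\qquad F(x+w)+F(x'-w)\le F(x)+F(x').$$

Let $t\in[0,1]$ be the largest number for which some $w\in\mathcal B$ has $Aw=tr$ and $\|\mathbf Aw\|\le t\|r\|/\sigma$. We claim that $t=1$.

Suppose that $t<1$. Let $\mathcal K$ be the polyhedral cone of vectors $p$ such that every nonzero $[Cp]_j$ has the same strict sign as $[C(v-w)]_j$. The polyhedron $\{p\in\mathcal K:Ap=r\}$ contains $(v-w)/(1-t)$. Let $p$ minimize $\|\mathbf Ap\|$ over it, and let $\mathcal F$ be the null space of the rows of $C$ that vanish at $p$. This is a product of flats.

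All points of $\mathcal F$ near $p$ lie in $\mathcal K$. By convexity, $\mathbf Ap$ is therefore the least-norm solution of $Su=r$ in $\mathbf A\mathcal F$. Hence $\|\mathbf Ap\|\le\|r\|/\sigma$. For small $s>0$ we have $w+sp\in\mathcal B$, so $t+s$ is also admissible. This contradiction proves the claim.

With $t=1$, the points $x+w$ and $x'-w$ have residuals $r$ and $0$. Thus

$$\Phi(c,r)+\Phi(c',0)\le\Phi(c,0)+\Phi(c',r)+\langle c'-c,\mathbf Aw\rangle,$$

which gives (6). □

Define $L^k=F(\hat x^k)+\langle\mu^k,r^k\rangle$ and $Q^k=\Phi(c^k,0)+\langle c^k,\hat u^k\rangle$.

**Lemma III.3.** We have $\operatorname{err}(\hat x^k)+|Q^k-F^\star|\le\Gamma\nu_k$ and $L^k\le F^\star+\Gamma\nu_k$. If $r^k\to0$, then also $L^k\ge F^\star-\Gamma\nu_k$ for all large $k$.

*Proof.* By Hoffman's bound [12], for $x\in\mathcal X$ and $r\in Z$, the distance from $x$ to $\{x'\in\mathcal X:Ax'-b=r\}$ is at most $\Gamma\|Ax-b-r\|$. Since $F$ is Lipschitz on $\mathcal X$, the function $\Phi$ is Lipschitz on bounded subsets of its domain. By (3), $F(\hat x^k)=\Phi(c^k,r^k)+\langle c^k,\hat u^k\rangle$. As $\|c^k\|\le\Gamma\nu_k$ and $\Phi(0,0)=F^\star$, the first bound follows.

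Equation (3) also gives

$$\Phi(c^k,r)\ge\Phi(c^k,r^k)-\langle\mu^k,r-r^k\rangle\quad\text{for all }r\in Z. \tag{7}$$

Taking $r=0$ yields $\langle\mu^k,r^k\rangle\le\Gamma\|r^k\|$. Since $Z$ is a polytope containing $0$, we have $2r^k\in Z$ whenever $r^k$ is small enough. Taking $r=2r^k$ then yields $-\langle\mu^k,r^k\rangle\le\Gamma\|r^k\|$. □

### C. Effect of the consensus error

We compare iterates that are up to $\ell=\lfloor1/\tau\rfloor$ steps apart. Note that

$$\ell\ge2,\qquad\tau\ell\le1<\tau(\ell+1),\qquad\tau(\ell-1)\ge1/3.$$

For a sequence $a$, let $(Ta)^k=a^{k+1}$, and define

$$D_j=T^j-I,\qquad H_j=\tau\sum_{i=0}^{j-1}T^i,\qquad M=\frac1\ell\sum_{i=0}^{\ell-1}T^i.$$

Then (4) gives

$$D_j\hat u=(H_j+D_j)d,\qquad D_j\mu=H_jr+\tau D_jR. \tag{8}$$

**Lemma III.4.** For all $k\ge0$ and $1\le j\le\ell$,

$$\langle(D_j\mu)^k,(D_jr)^k\rangle-\langle(D_jc)^k,(D_j\hat u)^k\rangle\le0. \tag{9}$$

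Moreover,

$$\begin{aligned}
&\frac1\ell\sum_{j=0}^{\ell-1}\Big[\langle\mu^{k+j}-\mu^k,r^{k+j}\rangle-\langle c^{k+\ell},\hat u^{k+\ell}-\hat u^{k+j}\rangle\Big]-\frac1\sigma\|(D_\ell c)^k\|\,\|(Mr)^k\|\\
&\qquad\le Q^k-Q^{k+\ell}+(ML)^k-L^k.
\end{aligned}\tag{10}$$

*Proof.* Test (3) at time $k$ with $\hat x^{k+j}$ and at time $k+j$ with $\hat x^k$. Adding the two inequalities gives (9).

For (10), put $\bar r=(Mr)^k\in Z$. Convexity of $F$ and (7) give

$$\begin{aligned}
\Phi(c^{k+\ell},\bar r)&\le\frac1\ell\sum_{j=0}^{\ell-1}\big[F(\hat x^{k+j})-\langle c^{k+\ell},\hat u^{k+j}\rangle\big],\\
\Phi(c^k,\bar r)&\ge L^k-\langle c^k,\hat u^k\rangle-\langle\mu^k,\bar r\rangle.
\end{aligned}$$

Insert these in (6) with $(c,c',r)=(c^k,c^{k+\ell},\bar r)$, and substitute $F(\hat x^{k+j})=L^{k+j}-\langle\mu^{k+j},r^{k+j}\rangle$. □

Now set

$$\omega_K=\sum_{k=K}^{K+\ell-1}\nu_k,\qquad\Lambda_K=\sum_{k=K}^{K+\ell-1}\max\{F^\star-L^k,0\}.$$

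Fix $K\ge0$ and $K'\ge K+\ell$. Symbols without a time index, such as $d,r,e$, will denote the sequences restricted to $K\le k<K'+\ell$ and extended by zero to $\mathbb Z$. Their norms and inner products are those of $\ell^2(\mathbb Z)$.

**Lemma III.5.** There is a $\Gamma$ such that, with $B=\Gamma(\omega_K+\omega_{K'}+\Lambda_K)$ and $\varepsilon=(\|e\|^2+B)^{1/2}$,

$$\|d\|\le37\varepsilon/\sigma,\qquad\|r\|\le\Gamma\varepsilon.$$

*Proof.* Substitute (8), $c=-d-e$ and $R=r-Sd$ into the left sides of (9) and (10). They become fixed functions of the values of $(d,r,e)$ at times $k,\dots,k+\ell$, bounded in absolute value by a constant times the sum of the squared norms of these values.

Evaluate these functions on the truncated sequences and sum over $k\in\mathbb Z$. For $K\le k<K'$, Lemma III.4 applies. The other indices contribute at most $\Gamma(\omega_K^2+\omega_{K'}^2)\le\Gamma(\omega_K+\omega_{K'})$. The right side of (10) telescopes, and by Lemma III.3 its sum is at most $\Gamma(\omega_K+\omega_{K'}+\Lambda_K)$. Using shift invariance and the Cauchy–Schwarz inequality, we obtain

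$$\langle D_j(d+e),(H_j+D_j)d\rangle+\langle H_jr+\tau D_jR,D_jr\rangle\le B\qquad(1\le j\le\ell), \tag{11}$$

$$\begin{aligned}
&\frac1\ell\sum_{j=1}^{\ell}\langle T^j(d+e),(H_j+D_j)d\rangle+\frac1\ell\sum_{j=0}^{\ell-1}\langle H_jr+\tau D_jR,T^jr\rangle\\
&\qquad\le\frac1\sigma\|D_\ell(d+e)\|\,\|Mr\|+B.
\end{aligned}\tag{12}$$

We use $\|H_j\|\le1$, $\|D_j\|\le2$, $D_j^*=-T^{-j}D_j$, and the identities

$$\langle T^ja,a\rangle=\|a\|^2-\tfrac12\|D_ja\|^2,\qquad\langle D_ja,T^ja\rangle=\tfrac12\|D_ja\|^2,\qquad\langle D_ja,H_ja\rangle=-\tfrac\tau2\|D_ja\|^2.$$

The last one follows from $(T-I)H_j=\tau D_j$.

*Step 1: consequences of (11).* The terms without $e$ add up to

$$\big(1-\tfrac\tau2\big)\|D_jd\|^2+\tfrac\tau2\|D_jR\|^2-\tfrac\tau2\|SD_jd\|^2\ \ge\ \tfrac14\|D_jd\|^2+\tfrac\tau2\|D_jR\|^2,$$

by (2) and $\tau\le1/2$. Since $\langle D_je,H_jd\rangle=-\langle T^je,H_jD_jd\rangle$, the terms with $e$ have absolute value at most $3\|e\|\|D_jd\|$. Therefore

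$$\tfrac14(\|D_jd\|-6\|e\|)^2+\tfrac\tau2\|D_jR\|^2\le9\varepsilon^2.$$

Together with (2), this gives

$$\|D_jd\|\le12\varepsilon,\qquad\sqrt\tau\|D_jR\|\le5\varepsilon,\qquad\sqrt\tau\|D_jr\|\le17\varepsilon. \tag{13}$$

In particular, $\|D_\ell(d+e)\|\le14\varepsilon$, and

$$\|r\|^2-\|Mr\|^2=\frac1{\ell^2}\sum_{0\le i<j<\ell}\|D_{j-i}r\|^2\le\frac{145\varepsilon^2}\tau. \tag{14}$$

*Step 2: consequences of (12).* The first average, without $e$, equals

$$\frac{\tau(\ell+1)}2\|d\|^2+\frac1{2\ell}\sum_{i=1}^\ell\big(1-\tau(\ell-i+1)\big)\|D_id\|^2\ \ge\ \frac12\|d\|^2.$$

Its terms with $e$ are at least $-3\varepsilon\|d\|$. In the second average, (14) gives

$$\frac1\ell\sum_{j=0}^{\ell-1}\langle H_jr,T^jr\rangle=\frac{\tau\ell}2\|Mr\|^2-\frac\tau2\|r\|^2\ \ge\ \frac16\|Mr\|^2-73\varepsilon^2.$$

Also, by (2) and (13),

$$\tau\langle D_jR,T^jr\rangle=\tfrac\tau2\|D_jR\|^2+\tau\langle D_jR,ST^jd\rangle\ge-5\varepsilon\|d\|.$$

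Since $B\le\varepsilon^2$, inequality (12) implies

$$\tfrac12\|d\|^2+\tfrac16\|Mr\|^2\le8\varepsilon\|d\|+\frac{14\varepsilon}\sigma\|Mr\|+74\varepsilon^2.$$

Completing squares and using $\sigma\le1$,

$$\tfrac12(\|d\|-8\varepsilon)^2+\tfrac16(\|Mr\|-42\varepsilon/\sigma)^2\le400\varepsilon^2/\sigma^2.$$

Hence $\|d\|\le37\varepsilon/\sigma$ and $\|Mr\|\le91\varepsilon/\sigma$. The bound on $\|r\|$ follows from (14). □

### D. Primal optimality and feasibility

**Theorem III.6.** *Let Assumptions II.1–II.3 hold, and suppose that*

$$\beta^\alpha\le\min\Big\{\frac12,\ \frac{\sigma}{200\,\tau N}\Big\}. \tag{15}$$

*Then, for every $\rho>0$ and every initialization, $\operatorname{err}(\hat x^k)\to0$. Moreover, there is a constant $\Gamma$ such that, for all $K\ge2$,*

$$\frac1K\sum_{k=K}^{2K-1}\operatorname{err}(\hat x^k)\le\frac\Gamma K,\qquad\operatorname{err}\Big(\frac1K\sum_{k=K}^{2K-1}\hat x^k\Big)\le\frac\Gamma K,\qquad\operatorname{err}(\tilde x^K)\le\frac{\Gamma\log K}K.$$

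*Proof.* From (5) and $\theta,\tau\le1/2$, the truncated sequences satisfy

$$\|y_\perp\|\le2\tau\|d\|+2\nu_K,\qquad\|\lambda_\perp\|\le N\|y_\perp\|+2\nu_K.$$

By (15) and Lemma III.5,

$$\|e\|\le4\tau N\theta\|d\|+\Gamma\nu_K\le0.74\,\varepsilon+\Gamma\nu_K.$$

Since $\varepsilon\le\|e\|+\sqrt B$ and $\nu_K^2\le\Gamma\omega_K$, we conclude that

$$\sum_{k=K}^{K'}\nu_k^2\le\Gamma(\omega_K+\omega_{K'}+\Lambda_K). \tag{16}$$

Take $K=0$. As $\omega_{K'}$ is bounded, $\sum_k\nu_k^2<\infty$. Lemma III.3 now gives $\operatorname{err}(\hat x^k)\to0$, and $\Lambda_K\le\Gamma\omega_K$ for large $K$.

Let $U_K=\sum_{k\ge K}\nu_k^2$. Sending $K'\to\infty$ in (16) gives, for large $K$,

$$U_K\le\Gamma\omega_K\le\Gamma\sqrt{\ell\,(U_K-U_{K+\ell})}.$$

Thus $1/U_{K+\ell}\ge1/U_K+1/\Gamma$ unless $U_{K+\ell}=0$, and so $U_K\le\Gamma/K$. It follows that $\sum_{k=K}^{2K-1}\nu_k\le\sqrt{KU_K}\le\Gamma$, which proves the first bound. Summing over dyadic blocks gives $\sum_{k<K}\nu_k\le\Gamma\log K$.

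For an average $\bar x$ of iterates, convexity bounds $\|A\bar x-b\|$ and $F(\bar x)-F^\star$ from above by the average error. In the other direction, $F(\bar x)\ge\Phi(0,A\bar x-b)\ge F^\star-\Gamma\|A\bar x-b\|$. This proves the remaining bounds. □

## IV. LOWER BOUNDS AND EXAMPLES

In this section, we show that the second term in (15) is optimal up to an absolute factor, for every structure. The singular vectors that define $\sigma$ support a weakly damped oscillation. A network that mixes less well at the right phases keeps it alive.

### A. Failure of the direct iterates

We first construct the oscillation. Let $0<\tau\le1/2$ and $0<\sigma\le1/250$, and put $\eta=20\sigma$ and $\delta=\tau\sigma$. Starting from $(s_0,a_0)=(0,1)$, define

$$t_k=-(1-\eta_k)\sigma a_k,\qquad s_{k+1}=s_k+\tau t_k,\qquad a_{k+1}=a_k+\delta(s_{k+1}+t_k). \tag{17}$$

Let $z_k=s_k+\mathrm ia_k$ and $\phi_k=s_k^2+(a_k-\delta s_k)^2$. We call $k$ *active* if $\phi_k\le1$ and $4s_ka_k\ge|z_k|^2$. We set $\eta_k=\eta$ if $k$ is active, and $\eta_k=0$ otherwise.

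**Lemma IV.1.** The following hold.

(a) $0.9\le\phi_k\le2$ for all $k$.

(b) Every active $k$ satisfies $k\ge1$, $0.2\le|a_k|\le1.1$, and $a_{k-1}/a_k\ge0.98$.

(c) For some $G$, every $G$ consecutive indices contain an active one.

*Proof.* We have $\delta\le0.002$, $0.99|z_k|^2\le\phi_k\le1.01|z_k|^2$, and

$$z_{k+1}=z_k(1+\mathrm i\delta+\delta\chi_k),\qquad|\chi_k|\le\eta+\delta+\sigma\le0.086.$$

Thus $\arg z_k$ increases by between $0.9\delta$ and $1.1\delta$ per step. Direct expansion gives

$$\phi_{k+1}-\phi_k=2\delta\eta_ks_ka_k-\delta^2s_k^2-\delta\sigma(1-\eta_k)\big[2-\tau(1-\eta_k)(1+\sigma^2)\big]a_k^2.$$

At an inactive step this lies in $[-2\delta\sigma|z_k|^2,-\delta^2|z_k|^2]$. At an active step it lies in $[8\delta\sigma|z_k|^2,\delta\eta|z_k|^2]$. Hence $\phi_k\le2$. Moreover, $\log\phi_k$ gains at least $7.8\delta\sigma$ at active steps and loses at most $2.1\delta\sigma$ at the others.

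Consider a maximal stretch of indices with $\phi_k\le1$. It starts with $\phi_k\ge0.99$. Within it, $k$ is active exactly when $\arg z_k\in[\pi/12,5\pi/12]$ modulo $\pi$. A complete half-turn of $z_k$ contains at most $3.5/\delta$ indices, of which at least $0.9/\delta$ are active. Over it, $\log\phi_k$ gains at least $(7.8\cdot0.9-2.1\cdot2.6)\sigma>0$. Two incomplete half-turns lose at most $2\cdot3.5\cdot2.1\sigma<0.06$. This proves (a).

The index $0$ is inactive. At an active index, $|z_k|/4\le|a_k|\le|z_k|$ and $|z_k-z_{k-1}|\le0.003|z_k|$, which with (a) gives (b). Each inactive step lowers $\phi_k$ by at least $0.8\delta^2$, so (a) also implies (c). □

**Theorem IV.2.** *Fix any structure, $\rho>0$, $0<\tau\le1/2$, $0<\beta<1$, and $\alpha\ge1$. Suppose that either*

*(i) $\tau N\beta^\alpha\ge8$, or*

*(ii) $\sigma\le1/250$ and $\tau N\beta^\alpha\ge23\sigma$.*

*One of these holds whenever $\tau N\beta^\alpha\ge2000\sigma$. Then there are an instance with $F\equiv0$, an initialization, and symmetric positive semidefinite weights satisfying Assumption II.2, such that $\limsup_k\|A\hat x^k-b\|>0$.*

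*Proof.* Choose flats that attain $\sigma$, and let $\Pi_V$ be the orthogonal projection onto the corresponding space $V$. There are unit vectors $\xi\in V$ and $\zeta\in\mathbb R^m$ with $S\xi=\sigma\zeta$ and $\Pi_VS^T\zeta=\sigma\xi$. Then

$$\Pi_V(I-J)\xi=\kappa\xi,\qquad\kappa=1-\sigma^2/N\ge1/2.$$

Take $b=0$ and $\mathcal X_i=\{x_i\in\mathcal F_i:\|C_ix_i\|_\infty\le\varrho\}$. This is an instance of the structure. For numbers $\theta_k\in[0,\theta]$ chosen below, take

$$W(k)=J+\theta_k^{1/\alpha}(I-J),\qquad\text{so that}\qquad E_k=\theta_k(I-J).$$

By step 2 of Algorithm 1, $\hat u^k$ is the projection of $u^k-S^T\mu^k-e^k$ onto $\mathbf A\mathcal X\subset V$. It equals the projection onto $V$ whenever the latter lies in $\mathbf A\mathcal X$. As long as this holds, the algorithm preserves the form

$$u^k=s_k\xi,\quad d^k=t_k\xi,\quad\mu^k=a_k\zeta,\quad y_\perp^k=p_k(I-J)\xi,\quad\lambda_\perp^k=g_k(I-J)\xi,$$

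with

$$\begin{gathered}
t_k=-\sigma a_k-\kappa\theta_k(Np_k+g_k),\\
s_{k+1}=s_k+\tau t_k,\qquad a_{k+1}=a_k+\tau\sigma(s_{k+1}+t_k),\\
p_{k+1}=\theta_kp_k+\tau t_k,\qquad g_{k+1}=\theta_kg_k+\tau Np_{k+1}.
\end{gathered}\tag{18}$$

The values $s_0,a_0,g_0$ are free, and $p_0=s_0$. Every bounded solution of (18) is a run of C-ADAL once $\varrho$ is large enough.

The residual is $r^k=\sigma(s_k+t_k)\zeta$. If it tends to zero, then $s_{k+1}=(1-\tau)s_k+\tau(s_k+t_k)$ forces $(s_k,t_k)\to0$. It therefore suffices to find a bounded solution with $(s_k,t_k)\not\to0$.

*Case (i).* Consider the equation

$$\frac2\tau-\sigma^2\Big(1+\frac\tau2\Big)=\frac{2\kappa N\vartheta(1+\vartheta+\tau)}{(1+\vartheta)^2}.$$

The left side lies in $(0,2/\tau)$. The right side vanishes at $\vartheta=0$, and is at least $N\theta/3>2/\tau$ at $\vartheta=\theta/2$. So there is a root $\vartheta\in(0,\theta/2)$. Put $p=2/(1+\vartheta)$ and $g=\tau Np/(1+\vartheta)$. For $\theta_k=\vartheta$, the sequence

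$$(s_k,t_k,a_k,p_k,g_k)=(-1)^k\big(1,\ -2/\tau,\ \sigma(1+\tau/2),\ p,\ g\big)$$

solves (18). To meet the condition $p_0=s_0$, replace $(\theta_0,p_0,g_0)$ by $(\vartheta p,1,g/p)$. We have $\theta_0\le\theta$, and the products $\theta_0p_0$ and $\theta_0g_0$ are unchanged. Only these products enter (18).

*Case (ii).* We realize the orbit (17), starting from $p_0=g_0=0$. At inactive indices take $\theta_k=0$. At active indices we need

$$-\kappa\theta_k(Np_k+g_k)=\eta\sigma a_k. \tag{19}$$

We claim that, at each active $k$, both $p_k$ and $g_k$ have the sign of $-a_k$, and $|p_k|\ge\tau|t_{k-1}|$. By Lemma IV.1(b), $t_{k-1}$ has the sign of $-a_k$. If $k-1$ is inactive, then $p_k=\tau t_{k-1}$ and $g_k=\tau Np_k$. If $k-1$ is active, then $p_{k-1}$ and $g_{k-1}$ have this sign too, by induction. The claim follows in both cases.

Since $\kappa\ge0.99$ and $|t_{k-1}|\ge0.92\cdot0.98\,\sigma|a_k|$, equation (19) has a solution with

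$$0<\theta_k\le\frac{\eta}{0.99\cdot0.92\cdot0.98\,\tau N}\le\frac{23\sigma}{\tau N}\le\theta.$$

By Lemma IV.1(a), $(s_k,t_k)$ is bounded and does not tend to zero. The sequences $p_k$ and $g_k$ are bounded because $\theta<1$. □

In case (ii) the agents start in exact agreement. In case (i) the orbit can be scaled down so that the initial disagreement is as small as desired. The initialization assumption of [1] therefore does not prevent either failure.

Let $\alpha^\star$ be the least $\alpha$ for which $\operatorname{err}(\hat x^k)\to0$ on every instance of the structure, from every initialization, and for all weights satisfying Assumption II.2. Theorems III.6 and IV.2 give our main result.

**Corollary IV.3.** *For every structure, every $\rho>0$, every $\beta\in(0,1)$, and every $\tau$ satisfying Assumption II.3 with $\tau N\ge1/100$,*

$$\frac{\log\big(\tau N/(2000\sigma)\big)}{\log(1/\beta)}\ <\ \alpha^\star\ \le\ \left\lceil\frac{\log(200\,\tau N/\sigma)}{\log(1/\beta)}\right\rceil.$$

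### B. Steady error of the running average

Theorem IV.2 concerns the direct iterates. For a family of structures, the same threshold also governs the running average studied in [1].

**Proposition IV.4.** Take a structure with $n$ agents, scalar variables, and $\sigma\le1/400$. Duplicate every agent, so that $N=2n$. This leaves $\sigma$ unchanged. If $\tau\le1/2$, $\beta\le1/2$ and $\tau N\beta^\alpha\ge72\sigma$, then there are a linear program with this structure, a run under symmetric weights satisfying Assumption II.2, and $\gamma>0$ such that

$$F(\tilde x^K)-F^\star\ge\gamma\quad\text{for all }K\ge1.$$

*Proof.* Repeating a normalized column increases the sum of the outer products of the columns without changing its range. So it cannot decrease the smallest nonzero singular value, and $\sigma$ is unchanged.

Take $\xi,\zeta$ and the flats from the original structure, and use the same flats in both copies. Put $\xi^\pm=(\xi,\pm\xi)/\sqrt2$ and $\sigma'=\sqrt2\sigma$. Then $S\xi^+=\sigma'\zeta$ and $S\xi^-=0$. Let $(s_k,t_k,a_k)$, $\eta$ and $G$ come from Lemma IV.1 with $\sigma'$ in place of $\sigma$. Set $b=0$ and

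$$F(x)=\gamma\langle\xi^-,\mathbf Ax\rangle,\qquad\gamma=\sigma'\min\{0.004,\ 0.2\eta/G\}.$$

With $J_n$ the averaging matrix of one copy, use

$$W(k)=J+\operatorname{diag}\big(\theta_{k,1}^{1/\alpha}(I-J_n),\ \theta_{k,2}^{1/\alpha}(I-J_n)\big),\qquad\theta_{k,j}\in[0,\theta].$$

These matrices are nonnegative because $\beta\le1/2$. Only disagreement within each copy enters $e^k$.

Start from $x^0=0$ and $\lambda_i^0=\zeta$. As before, for large bounds $\varrho$ the iterates have the form $u^k=s_k\xi^++v_k\xi^-$ and $d^k=(t_{k,1}\xi,t_{k,2}\xi)/\sqrt2$, where

$$t_{k,j}=-\sigma'a_k+(-1)^j\gamma-(1-\sigma^2/n)\,\theta_{k,j}(Np_{k,j}+g_{k,j}).$$

The coefficients $p_{k,j},g_{k,j}$ of each copy obey the last line of (18).

At inactive indices set both $\theta_{k,j}=0$. At an active index, select one copy and make its consensus term equal to $2\eta\sigma'a_k$, leaving $\theta_{k,j}=0$ in the other. The sign induction of Theorem IV.2 applies to both copies, because $t_{k-1,j}$ has the sign of $-a_k$ and

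$$|t_{k-1,j}|\ge0.84\cdot0.98\,\sigma'|a_k|-\gamma\ge0.8\,\sigma'|a_k|.$$

The required value is thus $\theta_{k,j}\le2\eta/(0.99\cdot0.8\,\tau N)\le72\sigma/(\tau N)\le\theta$.

The mean of $t_{k,1}$ and $t_{k,2}$ is the $t_k$ of (17), so $(s_k,a_k)$ follows that orbit. Meanwhile,

$$v_{k+1}=v_k-\tau\gamma\pm\tau\eta_k\sigma'|a_k|,$$

where the choice of copy sets the sign. Choose $+$ when $v_k<0$, and $-$ otherwise. Every step changes $v_k$ by at most $1.3\tau\eta\sigma'$, and $v_k$ increases only from negative values. While $v_k<0$, any $G$ consecutive steps have net change at least $\tau(0.2\eta\sigma'-G\gamma)\ge0$. Hence $|v_k|\le1$, and the coefficient $v_k+(v_{k+1}-v_k)/\tau$ of $\xi^-$ in $\hat u^k$ has absolute value at most $2$.

It follows that $F(\tilde x^K)\ge-2\gamma$ for all $K$. Choose $\varrho$ so large that $\mathbf A\mathcal X$ contains the orbit and the point $-3\xi^-$. That point is feasible, so $F^\star\le-3\gamma$. □

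### C. Examples

*1) One coupling constraint.* If $m=1$, then $\sigma=1$. With $\tau=1/N$, it suffices to run $\lceil\log200/\log(1/\beta)\rceil$ consensus steps.

*2) Network flows.* Let the variables be scalar and $A$ totally unimodular. A column submatrix of rank $p\ge1$ contains a nonsingular $p\times p$ submatrix, whose inverse has entries in $\{0,\pm1\}$. Its smallest nonzero singular value is therefore at least $1/m$. Columns have norm at most $\sqrt m$, so $\sigma\ge m^{-3/2}$ and $\alpha^\star=O(1+\log(Nm)/\log(1/\beta))$.

*3) Distributed estimation.* The box-constrained least squares problem in [1], with design matrices $M_i$, satisfies Assumption II.1 with $C_i=[M_i^T\ \ I]^T$. One value of $\alpha$ gives exact convergence for all observations, bounds, and feasible $b$. It remains valid if the squared loss is replaced by any finite convex loss on each residual.

*4) A sparse, well-conditioned coupling.* Let $A=[A_0\ \ I_m]$ with $N=2m$ scalar variables, where $A_0$ has $1$ on the diagonal and $-2$ on the superdiagonal. Then $q\le3$, and the singular values of $A$ lie in $[1,\sqrt{10}]$. The invertible matrix $A_0$ maps $(1,\frac12,\dots,2^{1-m})$ to a vector of norm $2^{1-m}$, so $\sigma\le2^{1-m}$. For $\tau=1/4$, $\beta=1/2$ and $m\ge2$, Corollary IV.3 gives $\alpha^\star>N/2-12$. Linearly many consensus steps per iteration are needed, although each step at least halves the disagreement.

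*5) Unrestricted local sets.* Let $A_1=A_2=I_2$. If the two agents have flats that are lines at a small angle $\psi>0$, then $\sigma\le\sqrt{1-\cos\psi}$. So no finite $\alpha$ works for all polytopes $\mathcal X_i$ with these coupling matrices. The dependence on the forms $C_i$ cannot be dropped.

## V. CONCLUSIONS

In this paper, we determined the consensus accuracy that C-ADAL needs for exact convergence on time-varying directed networks, when costs and local constraints are separable in fixed linear forms. For stepsizes satisfying Assumption II.3 with $\tau N\ge1/100$, the critical value of $\beta^\alpha$ is $\sigma/(\tau N)$ up to absolute constants, for every structure. Below it, the steady error in [1] disappears. Above it, the direct iterates can fail to converge, and for the duplicated structures of Proposition IV.4 the running average can fail as well. We have not optimized the constants, and we do not know whether the factor $\log K$ for the full running average is necessary.
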